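\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Yin}{Y^{\mathrm{in}}}
\newcommand{\Yout}{Y^{\mathrm{out}}}
\newcommand{\oP}{o_{\bb P}(1)}
\newcommand{\OP}{O_{\bb P}(1)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Deconfounding Flows Keep or Replace:\\ The Exact Limit of Flow Matching Between Low-Dimensional Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

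\begin{document}
\maketitle

\begin{abstract}
A deconfounding flow generates counterfactual outcomes by transporting observed ones. Its appeal is that it should only have to edit each observation. Existing guarantees concern the distribution of the output and leave open how the output relates to the input. We determine this relation exactly in the small-noise limit. For data of intrinsic dimension $k$ in generic position in $\bb R^p$, with $p>2k+1$, flow matching cancels each training pair $(y,y')$ against its reverse $(y',y)$ and changes nothing else. This holds for every training coupling and uniformly in $p$, and the threshold $2k+1$ is sharp. For the independent coupling, the deconfounding flow becomes an accept--reject rule. It proposes an independent counterfactual sample $y'$, accepts it with probability $(1-g(y)/g(y'))_+$, where $g$ is the counterfactual-to-observational density ratio, and otherwise returns $y$. The flow is therefore close to the identity under weak confounding, but it never edits: its output is either the input or an unrelated sample. Minibatch optimal transport increases the probability of any given kind of edit by at most the batch size, relative to independent pairs. The limit persists for accurately learned drifts under a stochastic sampler.
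\end{abstract}

\section{Introduction}\label{sec:intro}

Counterfactual generation asks for samples of an outcome $Y$ under an intervention that sets a treatment or attribute $A$ to $a$, using data in which $A$ is confounded by covariates $X$. Debiased estimators of the counterfactual distribution $\bb P_{Y(a)}$ are now available for flexible density models and generative models \citep{kennedy2023,luedtke2025}. \citet{dance2026} observed that $\bb P_{Y(a)}$ is a bounded reweighting of the observational distribution $\bb P_{Y\mid a}$, and proposed to learn a \emph{deconfounding flow} from the latter to the former by flow matching.

Their motivation is geometric. They prove that, under suitable conditions, some transport between the two distributions is close to the identity, and some transport preserves a given feature that does not depend on the confounders. If $X$ is hair color, a flow might then only have to recolor hair, and could leave faces alone. These are existence results. Flow matching selects one particular transport, and it has not been known whether that transport has either property. The same question arises whenever flow matching is run between two data distributions, as in unpaired image translation \citep{liu2023}.

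In this work, we compute the selected transport when the outcomes have low intrinsic dimension, which is the usual model for images. If the flow is trained on pairs drawn from a coupling $\gamma$, then the joint law of its input and output converges, as the smoothing noise vanishes, to
\[
(\gamma-\gamma^\top)_+\;+\;\text{the remaining mass, left in place},
\]
where $\gamma^\top$ is $\gamma$ with its two coordinates exchanged. We call this operation \emph{netting}, after the settlement of mutual debts. For deconfounding flows with the independent coupling, it answers the two questions in opposite ways. Under weak confounding the flow does return most inputs unchanged. When it changes an input, however, it discards it and returns a different sample.

The cancellation occurs because source and target overlap, which is the defining feature of deconfounding. In high dimensions, straight paths between data points typically miss each other, which suggests that the flow should reproduce $\gamma$. But if the marginals are equivalent and independently coupled, every path is also travelled in reverse, and so every path meets a head-on collision at time $1/2$. The outcome is decided in a vanishing time window, during which the Lipschitz constant of the velocity diverges. We resolve these collisions without assuming a density or any manifold structure.

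Our contributions are the following.
\begin{enumerate}
\item We prove that flow matching converges to netting for every coupling on a generic $k$-dimensional set in $\bb R^p$ with $p>2k+1$. The convergence is uniform in $p$, so it also covers a fixed noise level per pixel at growing resolution.
\item We show that the threshold $2k+1$ cannot be lowered, and that the limit is stable under small learning error when a stochastic sampler is used.
\item We identify the independent-coupling deconfounding flow with an explicit accept--reject rule, which changes its input with probability equal to the Gini coefficient of the density ratio.
\item We show that minibatch optimal transport with a fixed batch size does not restore feature preservation, and describe a non-generic structure under which the flow does edit.
\end{enumerate}
All proofs are in Appendix~\ref{app:math}.

\section{Background and Related Work}\label{sec:background}

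We write $|\cdot|$ for Euclidean norms, $f_\#$ for pushforward, and $\Pi[f]$ for the integral of $f$ against $\Pi$. For measures, $(\cdot)_+$ is the positive part and $\wedge$ is the minimum. $W_1$ is the Wasserstein-1 distance and $\TV$ is total variation. A compact set $\mc Z\subset\bb R^N$ has \emph{dimension at most $k$} if, for some $C$ and all $0<r\le r'$, each of its balls of radius $r'$ is covered by $C(r'/r)^k$ balls of radius $r$. Examples are compact subsets of $\bb R^k$, compact $C^1$ submanifolds of dimension $k$, and finite unions of these. Finite sets have $k=0$.

\subsection{Flow Matching from Observations}\label{sec:setup}

Fix a treatment level $a$. Suppose that in this arm $Y=F(Z)$, for a latent variable $Z$ in a compact set $\mc Z\subset \bb R^N$ and a Lipschitz \emph{decoder} $F:\mc Z\to\bb R^p$. The observational and counterfactual distributions are $F_\#\mu$ and $F_\#\nu$, where
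\[
\mu=\bb P_{Z\mid A=a},\qquad \nu=\textstyle\int\bb P_{Z\mid X=x,A=a}\,d\bb P_X(x).
\]
If the propensity $\pi_a(x)=\bb P(A=a\mid X=x)$ is bounded away from zero, then $\mu$ and $\nu$ are equivalent, with density ratio \citep{dance2026}
\begin{equation}\label{eq:g}
g(z):=\frac{d\nu}{d\mu}(z)=\bb E\Big[\frac{\bb P(A=a)}{\pi_a(X)}\Bigm| Z=z,\,A=a\Big].
\end{equation}
We use Eq.~\eqref{eq:g} only in Section~\ref{sec:causal}. Elsewhere, $\mu$ and $\nu$ are arbitrary laws on $\mc Z$.

Flow matching \citep{lipman2023,liu2023,albergo2025} draws a training pair $\omega=(z_0,z_1)$ from a coupling $\gamma$ of $\mu$ and $\nu$, and independent noise $\xi\sim\mc N(0,I_p)$. It forms the interpolant
\begin{equation}\label{eq:interp}
Y_t=\phi_t(\omega)+\sigma\alpha_t\xi,\qquad \phi_t(\omega):=(1-t)F(z_0)+tF(z_1),
\end{equation}
and its population loss is minimized by the velocity $v_t(y)=\bb E[\dot Y_t\mid Y_t=y]$. Here $\sigma>0$ is the noise level, and the schedule $\alpha\in C^2[0,1]$ is fixed and positive on $[0,1)$. Adding noise to the source alone, as \citet{dance2026} do, gives $\alpha_t=1-t$. \citet{tong2024} and \citet{guan2026} use $\alpha_t=1$. The choice $\alpha_t^2=(1-t)^2+t^2$ gives the velocity for outcomes that each carry independent Gaussian noise, and so only lie near $F(\mc Z)$.

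To generate a sample, one draws $\Yin\sim F_\#\mu$ and solves
\begin{equation}\label{eq:ode}
\tfrac{d}{dt}\hat Y_t=v_t(\hat Y_t),\qquad \hat Y_0=\Yin+\sigma\alpha_0\xi .
\end{equation}
The output $\Yout$ is a nearest point of $F(\mc Z)$ to $\hat Y_1$. This last step only removes terminal noise, and $\Yout=\hat Y_1$ when $\alpha_1=0$. Our object of study is
\[
\Gamma_\sigma:=\text{the joint law of }(\Yin,\Yout).
\]

\subsection{Existing Results on the Coupling Produced by Flow Matching}

The statistical guarantees for counterfactual flows control the training objective or the law of the output \citep{luedtke2025,dance2026,guan2026}. They do not describe $\Gamma_\sigma$. In general, the generated coupling has the same marginals as the training coupling and no larger convex transport cost \citep{liu2023}. It is known explicitly in one dimension and for certain Gaussian pairs \citep{hertrich2025}. Without noise the ODE may have many solutions \citep{hertrich2025}, and the resulting weak notion of generated coupling is not unique \citep{chambolle2026}. Our theorem identifies the coupling that vanishing noise selects.

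The closest earlier results concern two extremes. At one extreme, paths do not meet. \citet{lee2024} argue that crossings are rare for high-dimensional pairs that have already been rectified once. \citet{reu2025} show that noiseless training on finitely many fixed pairs admits a zero-loss velocity that memorizes the pairs. At the other extreme, $\mu=\nu$ and the coupling is independent. \citet{wang2026} show that the velocity is then antisymmetric about $t=1/2$, so that trajectories retrace their steps. Reflection of trajectories at a crossing was also observed for Gaussian mixtures by \citet{shrestha2025}. Netting reproduces both extremes and gives the answer between them. We know of no earlier result that does so.

Our notion of generic position, a small random polynomial perturbation, is taken from embedding theory \citep{sauer1991}. As in \citet{liu2023}, we transfer estimates from the interpolant to the flow through their common marginals. Lemma~\ref{lem:noswitch} is similar in spirit to the commutator estimates of \citet{diperna1989}.

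\section{The Coupling Computed by Flow Matching}\label{sec:main}

For a pair $\omega=(z_0,z_1)$ write $\omega^\top=(z_1,z_0)$, and let $\gamma^\top$ be the law of $\omega^\top$ when $\omega\sim\gamma$.

\begin{definition}[Netting]
With $\mathrm{diag}(z_0,z_1):=(z_0,z_0)$, the \emph{netted coupling} is
\[
\mathsf N\gamma:=(\gamma-\gamma^\top)_+ +\mathrm{diag}_\#(\gamma\wedge\gamma^\top).
\]
We write $\err_\sigma(F,\gamma):=W_1\big(\Gamma_\sigma,\,(F\times F)_\#\mathsf N\gamma\big)$.
\end{definition}

The coupling $\mathsf N\gamma$ has the same marginals as $\gamma$. If $\gamma$ moves mass $0.3$ from $z$ to $z'$ and mass $0.1$ from $z'$ to $z$, then $\mathsf N\gamma$ moves $0.2$ from $z$ to $z'$ and leaves $0.1$ at each of the two points. Cycles of length three or more are untouched.

\subsection{Convergence to Netting in Generic Position}

Let $\Psi(z)=(z,z^{\otimes2},z^{\otimes3})$ list the monomials of degree one to three. Let $\mc F_{p,L}$ be the set of $L$-Lipschitz maps $\mc Z\to\bb R^p$ that are bounded by $L$. Given $F_0\in\mc F_{p,L}$ and an arbitrarily small $\varepsilon>0$, we put $F_0$ in generic position by setting
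\begin{equation}\label{eq:generic}
F=F_0+\varepsilon p^{-1/2}\,G\Psi ,
\end{equation}
where the matrix $G$ has $p$ rows and independent $\mathrm{Unif}[-1,1]$ entries.

\begin{theorem}[Flow Matching Converges to Netting]\label{thm:main}
Let $\mc Z$ have dimension at most $k$, and fix $L,\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item For every coupling $\gamma$, with $F$ as in Eq.~\eqref{eq:generic},
\[
\lim_{\sigma\to0}\ \sup_{p>2k+1}\ \sup_{F_0\in\mc F_{p,L}}\ \bb E_G\,\err_\sigma(F,\gamma)=0 .
\]
\item Fix $p>2k+1$ and $F_0$. Let $\gamma$ depend measurably on $G$, with $\gamma\le B\bar\gamma$ for a fixed constant $B$ and a fixed probability measure $\bar\gamma$. Then $\bb E_G\,\err_\sigma(F,\gamma)\to0$.
\item Let $F$ be any fixed Lipschitz decoder such that $\Psi$ is an affine function of $F$. Then $\err_\sigma(F,\gamma)\to0$ for every $\gamma$.
\end{enumerate}
\end{theorem}

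The latent limit $\mathsf N\gamma$ depends on neither the schedule nor the decoder. In particular, given $\gamma$, the flow makes no use of which outcomes are close to each other. The base decoder $F_0$ may be any Lipschitz map, such as a ReLU network, and nothing is assumed about the regularity of $\gamma$.

Uniformity in $p$ means that the noise need not be small per coordinate. If pixel values are of order one and each pixel receives noise of standard deviation $\sigma_0$, then dividing the image by $\sqrt p$ gives $\sigma=\sigma_0/\sqrt p$. Part (i) thus applies with $\sigma_0$ fixed as the resolution grows. Part (ii) covers couplings that are computed from distances between outcomes, such as minibatch optimal transport.

Part (iii) involves no perturbation. An example is a fixed object of nonzero total intensity, placed at a variable position $z\in\bb R^2$ within the frame and rendered on the pixel grid with cubic B-splines. These splines reproduce cubic polynomials, so the pixel moments of order at most three determine $\Psi(z)$ affinely.

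Two properties of netting are immediate. If $\mu$ and $\nu$ are mutually singular, as in translation between disjoint domains, then $\mathsf N\gamma=\gamma$. Independent training pairs then give an output that is independent of the input. Also $\mathsf N\mathsf N\gamma=\mathsf N\gamma$, so retraining on the limiting coupling, as in reflow \citep{liu2023}, changes nothing further.

\subsection{Why Opposite Pairs Cancel}

We outline the proof. Away from $t=1/2$, a noisy point on a chord identifies the ordered training pair. We show that the posterior over pairs has small total drift along a trajectory of the flow, outside a window $|t-1/2|\le R\sigma$ with $R$ large. The initial noise therefore selects a partner for the input, and the trajectory follows the straight chord towards it.

Inside the window, only the unordered pair is identified. After rescaling time and space by $\sigma$, the position $x$ along the chord approximately solves
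\[
\dot x=f_\kappa(s,x):=\frac{(1+\kappa)M(x-s)-(1-\kappa)M(x+s)}{(1+\kappa)M(x-s)+(1-\kappa)M(x+s)} .
\]
Here $1\pm\kappa$ are the relative weights of the two directions. The profile $M$ reflects the structure of $\gamma$ at scale $\sigma$, and need not converge. We never have to compute it, because $f_\kappa$ increases in $\kappa$ and reversing time replaces $\kappa$ by $-\kappa$. Comparing a trajectory with its own time reversal shows that nothing passes through in the lighter direction. Conservation of the marginals then fixes how much passes through in the heavier direction.

\subsection{Sharpness of the Dimension Threshold}

The chords sweep out a set of dimension $2k+1$ in the $(p+1)$-dimensional space-time. A typical chord avoids the others when this set has codimension greater than one. In codimension one, a chord can meet others at a single instant, and that is enough to change the limit.

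\begin{theorem}[Sharp Threshold]\label{thm:sharp}
Let $k\ge0$ be an integer and $1\le p\le2k+1$. There are a set $\mc Z$ of dimension at most $k$, a Lipschitz $F_0:\mc Z\to\bb R^p$, a coupling $\gamma$ and a constant $\varepsilon_0>0$ such that $\err_\sigma(F,\gamma)\ge1$ for all $\varepsilon,\sigma\in(0,\varepsilon_0]$ and every value of $G$ in Eq.~\eqref{eq:generic}.
\end{theorem}

\subsection{Stability Under Learning Error}

An $L^2$ bound on the error of a learned velocity does not by itself control an ODE. We therefore state stability for the score-corrected stochastic sampler, which \citet{guan2026} use for deconfounding flows. Let $\rho_t$ be the density of $Y_t$, fix $\lambda>0$, and define the exact drift $b_t=v_t+\lambda\sigma^2\alpha_t^2\nabla\log\rho_t$.

\begin{theorem}[Learned Drifts]\label{thm:learned}
Take any of the settings of Theorem~\ref{thm:main}, with $p$ and $F_0$ fixed and $\alpha_1>0$. For each $\sigma$, let $\tilde b$ be a Lipschitz drift, possibly learned from independent data, such that
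\[
\textstyle\int_0^1\bb E\,|\tilde b_t(Y_t)-b_t(Y_t)|^2\,dt=o(\sigma^2).
\]
Replace the ODE in Eq.~\eqref{eq:ode} by $d\hat Y_t=\tilde b_t(\hat Y_t)\,dt+\sqrt{2\lambda}\,\sigma\alpha_t\,d\mathsf B_t$, where $\mathsf B$ is a Brownian motion. Then $\bb E\,\err_\sigma(F,\gamma)\to0$.
\end{theorem}

The accuracy $o(\sigma^2)$ is the level at which the usual Girsanov bound certifies the output distribution of this sampler. Whenever that bound tends to zero, the sampler also performs netting.

\section{Consequences for Deconfounding Flows}\label{sec:causal}

We now take $\nu=g\mu$ as in Eq.~\eqref{eq:g}. We measure confounding by $\tau:=\TV(\mu,\nu)$, which is at most $\TV(\bb P_X,\bb P_{X\mid a})$. The statements below describe the limiting coupling of Theorem~\ref{thm:main}.

\subsection{The Independent Coupling Is an Accept--Reject Rule}

\begin{corollary}[Keep or Replace]\label{cor:indep}
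The coupling $\mathsf N(\mu\otimes\nu)$ is the law of the following pair $(Z,Z^{\mathrm{out}})$. Draw $Z\sim\mu$ and $Z'\sim\nu$ independently, and set
\[
Z^{\mathrm{out}}=\begin{cases}Z'&\text{with probability }\big(1-g(Z)/g(Z')\big)_+,\\ Z&\text{otherwise.}\end{cases}
\]
The probability of replacement is the Gini coefficient of $g$, and it satisfies
\[
\tau\ \le\ \tfrac12\textstyle\iint|g(z)-g(z')|\,d\mu(z)\,d\mu(z')\ \le\ \tau(2-\tau).
\]
If a feature $f(Z)$ is independent of $g(Z)$ under $\mu$, then $f(Z)$ and $f(Z^{\mathrm{out}})$ are i.i.d.\ given that a replacement occurs.
\end{corollary}

The rule resembles an independence Metropolis step. Its kernel $(g(z')-g(z))_+\,\mu(dz')$ is the proportional imitation rule of evolutionary game theory \citep{schlag1998}, with payoff $g$. The upper bound shows that the flow changes at most a fraction $2\tau$ of its inputs, with no dependence on dimension or smoothness.

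As an illustration, take the proportions in the CelebA design of \citet{dance2026}. In the female arm, a fraction $27/55$ of the images are blond, and the target fraction is $3/10$. Suppose that hair color can be read from the image. The limiting flow then returns every brown-haired image unchanged. It returns a blond image unchanged with probability $11/18$, and otherwise outputs an independent draw from the brown-haired images.

\subsection{Minibatch Couplings and Feature Preservation}

A \emph{minibatch coupling} of size $B$ draws $B$ samples from each of $\mu$ and $\nu$, all independently, computes a plan with uniform marginals between the two batches, and draws one pair from that plan \citep{pooladian2023,tong2024}. The plan may be an exact or an entropic optimal transport plan. We take it to be computed before the noise is added.

\begin{corollary}[No Feature-Preserving Edits]\label{cor:minibatch}
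Let $\gamma$ be a minibatch coupling of size $B\ge1$. Then $\gamma\le B\,\mu\otimes\nu$, so Theorem~\ref{thm:main}(ii) applies, and
\[
\mathsf N\gamma(E)\le B\,(\mu\otimes\nu)(E)\qquad\text{for every measurable }E\subseteq\{z_0\ne z_1\}.
\]
In particular, every measurable feature $f:\mc Z\to\bb R^j$ whose law under $\mu$ has no atoms satisfies
\[
\mathsf N\gamma\{z_0\ne z_1,\ f(z_0)=f(z_1)\}=0,\qquad \mathsf N\gamma\{f(z_0)\ne f(z_1)\}\ge\tau .
\]
\end{corollary}

Thus, when $\tau>0$ and the feature has no atoms, the limiting flow is never the feature-preserving transport of \citet[Theorem~3.3]{dance2026}. Approximate preservation is also costly. Suppose that $f(Z)$ has a bounded density on $\bb R^j$, and that half of all changes are to move $f$ by at most $r$. The first bound then forces $B\gtrsim\tau r^{-j}$.

\subsection{Editing Through Independent Parts}\label{sec:parts}

Special structure can produce real edits. Suppose that $F(z)=(F^1(z^1),F^2(z^2))$ places two parts on disjoint sets of pixels, with $\mc Z=\mc Z^1\times\mc Z^2$, $\mu=\mu^1\otimes\mu^2$ and $\nu=\mu^1\otimes\nu^2$. Under the independent coupling the posterior factorizes, so Eq.~\eqref{eq:ode} splits into two independent flows. If Theorem~\ref{thm:main} applies to each part, the first part is always kept and the second is kept or replaced. This is an edit of the intended kind. By Theorem~\ref{thm:main}(i), it is destroyed by a generic perturbation of any fixed size once the noise is small enough, provided $p>2k+1$.

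\section{Conclusion}

We determined the coupling that flow matching computes between low-dimensional distributions in generic position. Above the sharp threshold $p=2k+1$, it cancels opposite training pairs and otherwise reproduces the training coupling. For deconfounding flows with independent pairs, this gives an explicit rule that keeps or replaces each observation.

The results are asymptotic, and we give no rate. For perturbed decoders, convergence holds in mean over the perturbation. Learned models are covered only at the accuracy and diffusion level of Theorem~\ref{thm:learned}, and we report no experiments. Our results therefore do not contradict the edits that \citet{dance2026} observe with trained networks. They limit the possible explanations: the edits must come from the training coupling, from non-generic structure as in Section~\ref{sec:parts}, or from noise, approximation error or discretization that keeps the model away from the limit. Determining which of these matters in practice is a natural next step.

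\paragraph{Societal Impact}
In the limit, an independent-coupling deconfounding flow returns its input with probability at least $(1-\tau)^2$. When the inputs are real records, its outputs should not be treated as anonymized synthetic data. Nor should an input and its output be read as two versions of one individual.

\appendix
\section{Mathematical Appendix}\label{app:math}

\subsection{Notation, Definitions and Assumptions}

Throughout, $\sigma$ runs through a sequence tending to zero. The dimension $p$ and the decoder $F\in\mc F_{p,L}$ may depend on $\sigma$, but $L$ and $\gamma$ do not. The coupling and the decoders may be random, and together they form the \emph{instance}. All sampling is done conditionally on the instance, while $\bb P$ and $\bb E$ also average over it. Constants $c,C$ may depend on $\mc Z$, $L$, $\alpha$ and the parameters fixed in an argument, but never on $\sigma$, $p$ or the realized instance.

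For pairs in $\Omega:=\mc Z^2$, define the length $\ell(\omega)=|z_1-z_0|$, the displacement $V(\omega)=F(z_1)-F(z_0)$, and
\begin{align*}
\Delta_t(\omega,\omega')&=\min\big\{|\omega-\omega'|,\ |\omega^\top-\omega'|+|t-\tfrac12|\big\},\qquad d=\Delta_{1/2},\\
D(\omega,\omega')&=\min\big\{|\omega-\omega'|,\ \ell(\omega)+\ell(\omega')\big\}.
\end{align*}
The function $\Delta_t$ is symmetric and satisfies the triangle inequality, and $d$ compares unordered pairs. Directly from the definitions,
\begin{equation}\label{eq:basic}
|\ell(\omega)-\ell(\omega')|\le\sqrt2\,\Delta_t,\qquad |t-\tfrac12|\,|\omega-\omega'|\le C\Delta_t,\qquad |V(\omega)-V(\omega')|\le CD .
\end{equation}
A \emph{replica pair} at time $t$ consists of two conditionally independent draws from the posterior of $\omega$ given $Y_t$.

\begin{assumption}[Recoverable Chords]\label{ass:rec}
There is $q\in(1,2]$ such that, for every $\delta\in(0,1/2)$ and some constant $C_\delta$, the replica pairs at all times $t\in[\delta,1-\delta]$ satisfy
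\[
\bb E\big[\Delta_t(\omega,\omega')^q\,\mathbf 1\{\ell(\omega)\ge\delta\}\big]\le C_\delta\,\sigma^q .
\]
\end{assumption}

Theorem~\ref{thm:general} shows that this assumption implies convergence to netting. We then verify the assumption in each case of Theorem~\ref{thm:main}.

\paragraph{The flow in terms of posteriors.}
For $t<1$, set
\[
m_t(\omega)=\frac{\phi_t(\omega)}{\alpha_t},\qquad U_t=\frac{\hat Y_t}{\alpha_t},\qquad \xi_t(\omega)=\frac{U_t-m_t(\omega)}{\sigma},\qquad \Pi_t(d\omega)\propto e^{-|\xi_t(\omega)|^2/2}\gamma(d\omega).
\]
Thus $\Pi_t$ is the posterior evaluated at the current position of the flow, and
\begin{equation}\label{eq:flow}
v_t(\hat Y_t)=\Pi_t[V+\sigma\dot\alpha_t\xi_t],\qquad \dot U_t=\Pi_t[\dot m_t].
\end{equation}
The spatial derivative of the last field is $\sigma^{-2}$ times a posterior covariance of bounded variables. The ODE is therefore globally Lipschitz on each $[0,1-\delta]$. The laws of $Y_t$ solve the continuity equation for $v$, and that equation has a unique solution for a Lipschitz field \citep[Section~8.1]{ambrosio2005}. Hence $\hat Y_t$ has the law of $Y_t$. The limit $\hat Y_1$ exists because $\int_0^1\bb E|v_t(Y_t)|\,dt<\infty$.

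We write $\omega_t$ for a draw from $\Pi_t$. All such draws are independent given the trajectory. Equality of the marginals gives a fact that we use throughout: for each $t<1$, given the instance,
\begin{equation}\label{eq:marg}
(\omega_t,\xi_t(\omega_t))\sim\gamma\otimes\mc N(0,I_p),\quad\text{and two draws from $\Pi_t$ form a replica pair.}
\end{equation}

\subsection{Technical Lemmas}

\subsubsection{Lemmas on the Flow}

In this subsection Assumption~\ref{ass:rec} holds. Fix $\theta\in(0,1)$ with $q':=q(1+\theta)/2>1$. To avoid dependence on $p$, we measure vectors $y\in\bb R^p$ by the seminorm
\[
\|y\|_*=\sup_z|\langle y,F(z)\rangle|+\sup_{z\ne z'}\frac{|\langle y,F(z)-F(z')\rangle|}{|z-z'|^\theta}.
\]

\begin{lemma}[Dimension-Free Noise Bound]\label{lem:norm}
We have $\|y\|_*\le C|y|$. For $\xi\sim\mc N(0,I_p)$ and each $r>0$, $\bb E\,e^{r\|\xi\|_*}\le C_r$.
\end{lemma}

\begin{proof}
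The first claim follows from Cauchy--Schwarz. By Kirszbraun's theorem, $F$ extends to an $L$-Lipschitz map on a cube containing $\mc Z$. The Gaussian field $z\mapsto\langle\xi,F(z)\rangle$ then has increments with standard deviation at most $L|z-z'|$. Kolmogorov's continuity theorem bounds its expected $\theta$-H\"older norm in terms of $L$, $\theta$ and the cube, so $\bb E\|\xi\|_*\le C$. Gaussian concentration for the $C$-Lipschitz function $\|\cdot\|_*$ gives the exponential moments.
\end{proof}

\begin{lemma}[No Switching Away from the Midpoint]\label{lem:noswitch}
For every $\delta>0$,
\[
\lim_{R\to\infty}\ \limsup_{\sigma\to0}\ \sup_{t,t'}\ \bb E\,D(\omega_t,\omega_{t'})=0,
\]
where $t,t'$ range over the points of $[\delta,1-\delta]$ that lie on the same side of $1/2$ and at distance at least $R\sigma$ from it.
\end{lemma}

\begin{proof}
Writing $\ell,\ell'$ for the lengths of $\omega,\omega'$, we have
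\[
D(\omega,\omega')^2\le(\ell+\ell')|\omega-\omega'|\le2|\ell\omega-\ell'\omega'|+|\ell-\ell'|\,|\omega+\omega'| .
\]
It is therefore enough to prove the claim for $\bb E|\psi(\omega_t)-\psi(\omega_{t'})|$, where $\psi$ is continuous and vanishes on the diagonal $\{\ell=0\}$. By uniform approximation, and after decreasing $\delta$, we may assume that $\psi$ is Lipschitz and vanishes on $\{\ell<\delta\}$.

By Eq.~\eqref{eq:flow}, the log-likelihood $-|\xi_t|^2/2$ has time derivative $\sigma^{-1}\langle\xi_t,\dot m_t-\Pi_t[\dot m_t]\rangle$. Hence
\[
\frac{d}{dt}\Pi_t[\psi]=\frac1\sigma\,\Pi_t\Big[\big(\psi-\Pi_t[\psi]\big)\big\langle\xi_t,\dot m_t-\Pi_t[\dot m_t]\big\rangle\Big].
\]
Let $\omega^1,\omega^2,\omega^3$ be independent draws from $\Pi_t$. On $[\delta,1-\delta]$, the vector $\dot m_t(\omega)$ is a linear combination of $F(z_0)$ and $F(z_1)$ with bounded coefficients. Therefore
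\[
\bb E\Big|\frac{d}{dt}\Pi_t[\psi]\Big|\le\frac C\sigma\,\bb E\Big[|\psi(\omega^1)-\psi(\omega^2)|\;\|\xi_t(\omega^1)\|_*\;|\omega^1-\omega^3|^\theta\Big].
\]
Put $S=\sum_{i\ne j}|\omega^i-\omega^j|\,\mathbf 1\{\ell(\omega^i)\ge\delta\}$. Assumption~\ref{ass:rec}, Eq.~\eqref{eq:basic} and $q\le2$ give $\bb ES^2\le C(\sigma/|t-\frac12|)^q$. If $\psi(\omega^1)\ne\psi(\omega^2)$, then $\omega^1$ or $\omega^2$ has length at least $\delta$, and so all three pairwise distances are at most $S$. By H\"older's inequality, Eq.~\eqref{eq:marg} and Lemma~\ref{lem:norm},
\[
\bb E\Big|\frac{d}{dt}\Pi_t[\psi]\Big|\le\frac C\sigma\,(\bb ES^2)^{(1+\theta)/2}\le\frac C\sigma\Big(\frac{\sigma}{|t-\frac12|}\Big)^{q'} .
\]
The integral of this bound over $|t-\frac12|\ge R\sigma$ is at most $CR^{1-q'}$. In the same range, $\bb E|\psi(\omega_t)-\Pi_t[\psi]|\le C\,\bb ES\le CR^{-q/2}$. The triangle inequality completes the proof.
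\end{proof}

We now turn to the collision. Let
\[
\kappa=\frac{d(\gamma-\gamma^\top)}{d(\gamma+\gamma^\top)},
\]
chosen so that $|\kappa|\le1$ and $\kappa(\omega^\top)=-\kappa(\omega)$ everywhere. Draw a reference pair $\omega^\circ\sim\Pi_{1/2}$ and set $\kappa^\circ=\kappa(\omega^\circ)$. Define the orientation of a pair, the rescaled time and the mean orientation by
\[
\chi(\omega)=\operatorname{sign}\big(|\omega^\top-\omega^\circ|-|\omega-\omega^\circ|\big),\qquad t(s)=\tfrac12+\sigma s,\qquad\beta(s)=\Pi_{t(s)}[\chi].
\]

\begin{lemma}[One-Way Passage]\label{lem:collision}
Fix $\delta,R>0$. On the event $E_\delta=\{\ell(\omega^\circ)\ge\delta\}$, as $\sigma\to0$:
\begin{enumerate}[label=(\alph*)]
\item $\sup_{|s|\le R}\Pi_{t(s)}[d(\cdot,\omega^\circ)]=\oP$.
\item $\int_{-R}^R\beta(s)\,ds\ge-\oP$ where $\kappa^\circ\ge0$, and $\int_{-R}^R\beta(s)\,ds\le\oP$ where $\kappa^\circ\le0$.
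\end{enumerate}
\end{lemma}

\begin{proof}
All statements are on $E_\delta$ and are uniform in $|s|\le R$. Write $\Pi=\Pi_{1/2}$, $\xi=\xi_{1/2}$ and $d^\circ=d(\cdot,\omega^\circ)$. Call a random function $f$ on $\Omega$ \emph{tame} if $\Pi[|f|^r]=\OP$ for all $r\ge1$, and \emph{negligible} if $\Pi[|f|^r]=\oP$ for all $r\ge1$. By Cauchy--Schwarz, the product of a tame function and a negligible function is negligible. By Eq.~\eqref{eq:marg} and Lemma~\ref{lem:norm}, $e^{r\|\xi\|_*}$ is tame for every $r$.

\emph{Step 1: three negligible functions.}
The bounded function $d^\circ$ is negligible by Assumption~\ref{ass:rec} at $t=1/2$. So is $\mathbf 1\{\chi=0\}$, because $\chi=0$ implies $d^\circ\ge\delta/\sqrt2$. We claim that $\chi\kappa-\kappa^\circ$ is also negligible. Given $\eta>0$, choose a continuous antisymmetric $\tilde\kappa:\Omega\to[-1,1]$ with $\gamma[|\kappa-\tilde\kappa|]\le\eta$. It can be taken from a fixed countable family, and it does not depend on $\sigma$. When $\chi(\omega)\neq0$, the number $\chi(\omega)\tilde\kappa(\omega)$ is the value of $\tilde\kappa$ at a point within distance $d^\circ(\omega)$ of $\omega^\circ$. Both members of a replica pair have law $\gamma$, so
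\[
\limsup_{\sigma\to0}\ \bb E\big[\Pi[|\chi\kappa-\kappa^\circ|]\,;E_\delta\big]\le2\eta .
\]
This proves the claim.

\emph{Step 2: the posteriors in the window are comparable.}
By Eq.~\eqref{eq:flow}, $\xi_{t(s)}=\xi+e_s$, where
\[
e_s(\omega)=\int_0^s\big(\Pi_{t(u)}[\dot m_{t(u)}]-\dot m_{t(u)}(\omega)\big)\,du .
\]
Hence $\Pi_{t(s)}=e^{\Lambda_s}\Pi/\Pi[e^{\Lambda_s}]$, with $\Lambda_s=-\langle\xi,e_s\rangle-|e_s|^2/2$. We have $|\Lambda_s|\le C(1+\|\xi\|_*)$, so $\sup_se^{\pm\Lambda_s}$ is tame. Also $1/\Pi[e^{\Lambda_s}]\le\Pi[e^{-\Lambda_s}]$ by Jensen's inequality. Consequently,
\begin{equation}\label{eq:transfer}
\sup_{|s|\le R}\Pi_{t(s)}[|f|]=\oP\qquad\text{for every negligible }f .
\end{equation}
Taking $f=d^\circ$ proves (a).

\emph{Step 3: reduction to one dimension.}
Define $\bar w$ and $w$ by $\dot m_{1/2}(\omega^\circ)=\bar w+w$ and $\dot m_{1/2}(\omega^{\circ\top})=\bar w-w$. Since $\alpha\in C^2$, for $|u|\le R$ and all $y\in\bb R^p$,
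\[
\big|\big\langle y,\ \dot m_{t(u)}-\bar w-\chi w\big\rangle\big|\le\|y\|_*\,n,\qquad n:=C\big(\sigma+(d^\circ)^\theta+\mathbf 1\{\chi=0\}\big).
\]
The function $n$ is bounded and negligible. Let $x(s)=\int_0^s\beta(u)\,du$, so that $|x(s)|\le R$. Then $e_s=(x(s)-s\chi)w+r_s$, where
\[
|\langle y,r_s\rangle|\le\|y\|_*\,\tilde n,\qquad\tilde n:=R\big(n+\textstyle\sup_{|u|\le R}\Pi_{t(u)}[n]\big).
\]
By Eq.~\eqref{eq:transfer}, $\tilde n$ is bounded and negligible. Taking $y=r_s$ gives $|r_s|\le C\tilde n$. For $|x|\le2R$, put
\[
h_x(\omega)=\exp\big(-x\langle\xi(\omega),w\rangle-x^2|w|^2/2\big),\qquad M(x)=\Pi[h_x].
\]
The bounds on $r_s$ give $|\Lambda_s-\log h_{x(s)-s\chi}|\le C(1+\|\xi\|_*)\tilde n$. Since $|\langle\xi,w\rangle|\le C\|\xi\|_*$ and $|w|\le C$, the functions $\sup_x h_x^{\pm1}$ and $\sup_x|\partial_xh_x|$ are tame. It follows that $\sup_s|e^{\Lambda_s}-h_{x(s)-s\chi}|$ is negligible, and that $M$, $1/M$ and $|M'|$ are $\OP$ uniformly on $[-2R,2R]$.

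A chord and its reverse have the same midpoint, so $\xi$ and $h_x$ are invariant under $\omega\mapsto\omega^\top$. Also $\gamma=(1+\kappa)(\gamma+\gamma^\top)/2$. Thus $\Pi=(1+\kappa)\tilde\Pi$ for a measure $\tilde\Pi$ that is invariant under this map. Since $\chi$ and $\kappa$ are antisymmetric,
\[
\Pi[\chi h_x]=\tilde\Pi[\chi\kappa h_x]=\Pi[\chi\kappa h_x]=\kappa^\circ M(x)+\oP,
\]
uniformly in $x$, where the last equality uses Step 1. Therefore
\[
\Pi\big[\mathbf 1\{\chi=\pm1\}e^{\Lambda_s}\big]=\Pi\Big[\frac{1\pm\chi}2\,h_{x(s)\mp s}\Big]+\oP=\frac{1\pm\kappa^\circ}2\,M(x(s)\mp s)+\oP .
\]
The set $\{\chi=0\}$ contributes $\oP$. Dividing the difference of these two expressions by their sum gives
\begin{equation}\label{eq:1d}
\begin{gathered}
\dot x(s)=f_{\kappa^\circ}(s,x(s))+\oP,\\
f_\kappa(s,x):=\frac{(1+\kappa)M(x-s)-(1-\kappa)M(x+s)}{(1+\kappa)M(x-s)+(1-\kappa)M(x+s)} .
\end{gathered}
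\end{equation}

\emph{Step 4: comparison with the time reversal.}
For $|s|,|x|\le R$, the denominator in Eq.~\eqref{eq:1d} is at least $2\min M$. Hence $f_\kappa$ is Lipschitz in $x$ with a constant $K=\OP$, uniformly in $\kappa\in[-1,1]$. It is increasing in $\kappa$, and $-f_\kappa(-s,x)=f_{-\kappa}(s,x)$. Let $\zeta(s)=x(-s)-x(s)$. If $\kappa^\circ\ge0$, then
\[
\dot\zeta(s)=f_{-\kappa^\circ}(s,x(-s))-f_{\kappa^\circ}(s,x(s))+\oP\le K|\zeta(s)|+\oP .
\]
Since $\zeta(0)=0$, Gr\"onwall's inequality applied to $\zeta_+$ gives $\zeta(R)\le\oP$. This is the first claim in (b), because $\int_{-R}^R\beta=-\zeta(R)$. If $\kappa^\circ\le0$, the same argument applies to $-\zeta$.
\end{proof}

\subsubsection{Lemmas on Recovering a Chord}

The next two lemmas do not use Assumption~\ref{ass:rec}. Let $\gamma_\sigma(\omega)$ be the $\gamma$-mass of the closed Euclidean ball of radius $\sigma$ about $\omega$.

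\begin{lemma}[Density of a Replica Pair]\label{lem:replica}
For $t\in[\delta,1-\delta]$, given the instance, the law of a replica pair has a density with respect to $\gamma\otimes\gamma$ that is at most
\[
C\exp\Big(-c\,\frac{|\phi_t(\omega)-\phi_t(\omega')|^2}{\sigma^2}\Big)\Big(\frac1{\gamma_\sigma(\omega)}+\frac1{\gamma_\sigma(\omega')}\Big).
\]
\end{lemma}

\begin{proof}
Let $\varphi_u$ be the density of $\mc N(u,I_p)$, and put $u=m_t(\omega)/\sigma$ and $u'=m_t(\omega')/\sigma$. The density in question is $\int\varphi_u\varphi_{u'}/\rho$, where $\rho=\int\varphi_{m_t(\omega'')/\sigma}\,\gamma(d\omega'')$. Restrict this mixture to the ball about $\omega$, on which the means are within $C$ of $u$, and apply Jensen's inequality to the exponential. This gives $\rho\ge c\,\gamma_\sigma(\omega)\varphi_{\bar u}$, where $\bar u$ is the average of those means and $|\bar u-u|\le C$. The same holds at $\omega'$. Taking the geometric mean of the two bounds and applying H\"older's inequality,
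\[
\sqrt{\gamma_\sigma(\omega)\gamma_\sigma(\omega')}\int\frac{\varphi_u\varphi_{u'}}{\rho}
\le C\Big(\int\sqrt{\varphi_u\varphi_{u'}}\Big)^{\frac12}\Big(\int\frac{\varphi_u^3}{\varphi_{\bar u}^2}\Big)^{\frac14}\Big(\int\frac{\varphi_{u'}^3}{\varphi_{\bar u'}^2}\Big)^{\frac14}.
\]
The three integrals on the right equal $e^{-|u-u'|^2/8}$, $e^{3|u-\bar u|^2}$ and $e^{3|u'-\bar u'|^2}$. The AM--GM inequality completes the proof.
\end{proof}

\begin{lemma}[Cubic Moments Separate Chords]\label{lem:cubic}
Let $\Psi_t(\omega)=(1-t)\Psi(z_0)+t\Psi(z_1)$. If $t\in[\delta,1-\delta]$ and $\ell(\omega)\ge\delta$, then $\Delta_t(\omega,\omega')\le C|\Psi_t(\omega)-\Psi_t(\omega')|$ for every $\omega'$.
\end{lemma}

\begin{proof}
Let $\eta=|\Psi_t(\omega)-\Psi_t(\omega')|$, $u=z_1-z_0$ and $u'=z_1'-z_0'$. The vector $\Psi_t(\omega)$ lists the first three moments of the law with mass $1-t$ at $z_0$ and mass $t$ at $z_1$. This law has mean $z_0+tu$ and central moments $t(1-t)u^{\otimes2}$ and $t(1-t)(1-2t)u^{\otimes3}$. These are Lipschitz functions of the moments on bounded sets, so
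\[
|z_0+tu-z_0'-tu'|+|u^{\otimes2}-u'^{\otimes2}|+|1-2t|\,|u^{\otimes3}-u'^{\otimes3}|\le C\eta .
\]
Moreover, $|u-u'|\,|u+u'|\le\sqrt2\,|u^{\otimes2}-u'^{\otimes2}|\le C\eta$.

If $\langle u,u'\rangle\ge0$, then $|u+u'|\ge\delta$. So $|u-u'|\le C\eta$, and comparing the means gives $|\omega-\omega'|\le C\eta$. If $\langle u,u'\rangle<0$, then $|u-u'|\ge\delta$ and $|u^{\otimes3}-u'^{\otimes3}|\ge\delta^3$. So $|u+u'|+|t-\frac12|\le C\eta$, and comparing the means gives $|\omega^\top-\omega'|\le C\eta$.
\end{proof}

\subsection{Main Results}

\subsubsection{Proofs for Theorems in Section~\ref{sec:main}}

\begin{theorem}[General Form of Theorem~\ref{thm:main}]\label{thm:general}
Under Assumption~\ref{ass:rec}, $\bb E\,\err_\sigma(F,\gamma)\to0$.
\end{theorem}

\begin{proof}
Let $\omega^-=\omega_{1/4}$ and $\omega^+=\omega_{3/4}$. Set $\tilde\omega^\pm=\omega^\circ$ if $\chi(\omega^\pm)\ge0$, and $\tilde\omega^\pm=\omega^{\circ\top}$ otherwise. These are the incoming and outgoing chords. We write $\tilde\omega^\pm=(\tilde z_0^\pm,\tilde z_1^\pm)$.

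\emph{Step 1: joining the two halves.}
Fix $\delta>0$. On $E_\delta$, the set $\{d(\cdot,\omega^\circ)\le\delta/4\}$ consists of two balls at distance more than $\delta/2$ from each other. We have $\ell>\delta/2$ on both, while $\chi=1$ on one and $\chi=-1$ on the other. For fixed $s$, Lemma~\ref{lem:collision}(a) puts $\omega_{t(\pm s)}$ in this set with probability tending to one. Lemma~\ref{lem:noswitch} therefore gives, for every $\eta>0$,
\begin{equation}\label{eq:glue}
\lim_{s\to\infty}\limsup_{\sigma\to0}\ \bb P\big(E_\delta,\ |\omega_{t(\pm s)}-\omega^\pm|>\eta\big)=0 .
\end{equation}
Together with Lemma~\ref{lem:collision}(a), this shows that $|\omega^\pm-\tilde\omega^\pm|=d(\omega^\pm,\omega^\circ)\to0$ in probability on $E_\delta$. The law of $\omega^\circ$ does not depend on $\sigma$, so the same holds on $\{\ell(\omega^\circ)>0\}$. Since $\bb E\ell(\omega^\pm)=\bb E\ell(\omega^\circ)$, it follows that $\bb E[\ell(\omega^\pm);\ell(\omega^\circ)=0]\to0$. Hence
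\begin{equation}\label{eq:D}
\bb E\,D(\omega^\pm,\tilde\omega^\pm)\to0 .
\end{equation}

Eq.~\eqref{eq:glue} also gives $\lim_{s\to\infty}\limsup_{\sigma\to0}\bb E[|\beta(\pm s)-\chi(\omega^\pm)|;E_\delta]=0$. Averaging over $s\in[0,R]$ and using the reverse Fatou lemma,
\[
\lim_{R\to\infty}\limsup_{\sigma\to0}\ \bb E\Big[\Big|\frac1R\int_{-R}^R\beta(s)\,ds-\chi(\omega^-)-\chi(\omega^+)\Big|\,;E_\delta\Big]=0 .
\]
By Lemma~\ref{lem:collision}(b), two events therefore have vanishing probability within $E_\delta$: that both orientations are $-1$ and $\kappa^\circ\ge0$, and that both are $+1$ and $\kappa^\circ\le0$. A zero orientation also has vanishing probability there. Letting $\delta\to0$,
\begin{equation}\label{eq:oneway}
\bb P\big(\tilde\omega^+=\tilde\omega^-,\ \ell(\omega^\circ)>0,\ \kappa(\tilde\omega^-)\le0\big)\to0 .
\end{equation}

\emph{Step 2: the endpoints.}
By Eqs.~\eqref{eq:basic}, \eqref{eq:flow} and \eqref{eq:marg} and Lemma~\ref{lem:norm},
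\[
\bb E\|v_t(\hat Y_t)-V(\tilde\omega^\pm)\|_*\le C\,\bb E\big[D(\omega_t,\omega^\pm)+D(\omega^\pm,\tilde\omega^\pm)\big]+C\sigma .
\]
The right side is bounded uniformly in $t\in(0,1)$. By Lemma~\ref{lem:noswitch} and Eq.~\eqref{eq:D}, it tends to zero for each $t<1/2$ with the minus sign, and for each $t>1/2$ with the plus sign. Also $\bb E\|\hat Y_{1/2}-\phi_{1/2}(\omega^\circ)\|_*\le C\sigma$, and $\phi_{1/2}(\omega^\circ)=\phi_{1/2}(\tilde\omega^\pm)$. Integrating from $1/2$ to each endpoint, and using $\bb E\|\hat Y_0-\Yin\|_*\le C\sigma$, we obtain
\[
\bb E\|\Yin-F(\tilde z_0^-)\|_*\to0,\qquad\bb E\|\hat Y_1-F(\tilde z_1^+)\|_*\to0 .
\]
Let $y^\flat$ be a nearest point of $F(\mc Z)$ to $y$. Expanding $|y-y^\flat|^2\le|y-F(z)|^2$ gives
\[
|y^\flat-F(z)|^2\le2\langle y-F(z),\,y^\flat-F(z)\rangle\le4\|y-F(z)\|_* .
\]
Applying this with $y=\Yin$ and with $y=\hat Y_1$ shows that
\begin{equation}\label{eq:ends}
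\bb E|\Yin-F(\tilde z_0^-)|+\bb E|\Yout-F(\tilde z_1^+)|\to0 .
\end{equation}

\emph{Step 3: mass balance.}
Every subsequence has a further subsequence along which Eqs.~\eqref{eq:D} and \eqref{eq:oneway} hold conditionally on almost every instance. Fix such an instance. Split the law of $\tilde\omega^-$ as $P_\sigma+Q_\sigma$, where $P_\sigma$ is the contribution of the event $\{\tilde\omega^+=\tilde\omega^-,\ \ell(\omega^\circ)>0\}$. Off this event, $\tilde\omega^+=(\tilde\omega^-)^\top$. Thus $\tilde\omega^+$ has law $P_\sigma+Q_\sigma^\top$, and $(\tilde z_0^-,\tilde z_1^+)$ has law $P_\sigma+\mathrm{diag}_\#Q_\sigma$.

The laws of $\tilde\omega^\pm$ converge weakly to $\gamma$. Indeed, a symmetric function has the same value at $\tilde\omega^\pm$ as at $\omega^\circ\sim\gamma$. A continuous antisymmetric function vanishes on the diagonal, so by Eq.~\eqref{eq:D} its means at $\tilde\omega^\pm$ and at $\omega^\pm\sim\gamma$ differ by $o(1)$.

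Both $P_\sigma$ and $Q_\sigma$ are bounded by $\gamma+\gamma^\top$. Along a further subsequence, their densities therefore converge weak-$*$ in $L^\infty(\gamma+\gamma^\top)$. By the previous paragraph and Eq.~\eqref{eq:oneway}, any limit $(P,Q)$ satisfies
\[
P+Q=\gamma=P+Q^\top,\qquad P\{\kappa\le0\}=0 .
\]
So $Q=Q^\top$ and $P-P^\top=\gamma-\gamma^\top$. The measure $P$ is carried by $\{\kappa>0\}$ and $P^\top$ by $\{\kappa<0\}$. Uniqueness of the Jordan decomposition gives $P=(\gamma-\gamma^\top)_+$, and then $Q=\gamma\wedge\gamma^\top$.

The law of $(\tilde z_0^-,\tilde z_1^+)$ thus converges weakly to $\mathsf N\gamma$, and hence in $W_1$, since $\Omega$ is compact. Bounded convergence gives convergence in mean over the instance, and therefore along the whole sequence. Eq.~\eqref{eq:ends} and the uniform Lipschitz bound on $F$ complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
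We verify Assumption~\ref{ass:rec} in each case. The operator norm of $p^{-1/2}G$ is bounded independently of $p$, so the decoders in Eq.~\eqref{eq:generic} are uniformly bounded and uniformly Lipschitz.

\emph{Part (i).}
Take any sequence $\sigma\to0$, with any $p>2k+1$ and any $F_0$ depending on $\sigma$. Let $p_0$ be the smallest integer greater than $2k+1$, and choose $1<q<\min\{2,p_0-2k\}$. Fix $t\in[\delta,1-\delta]$ and pairs $\omega,\omega'$ with $\ell(\omega)\ge\delta$. Write $\Delta=\Delta_t(\omega,\omega')$.

By Lemma~\ref{lem:cubic}, some coordinate of $\Psi_t(\omega)-\Psi_t(\omega')$ has modulus at least $c\Delta$. Condition on all the other columns of $G$, so that the $p$ coordinates of $\phi_t(\omega)-\phi_t(\omega')$ are independent uniform variables. For every $y\in\bb R$ and $r\ge0$,
\[
\frac12\int_{-1}^1e^{-(y+rx)^2}dx\le\int_0^1e^{-r^2x^2}dx\le\int_0^1\Big(1+\frac{2r^2x^2}3\Big)^{-3/2}dx=\Big(1+\frac{2r^2}3\Big)^{-1/2}.
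\]
We apply this to each coordinate. Since $(1+x/p)^p$ increases in $p$,
\begin{equation}\label{eq:smallball}
\bb E_G\exp\Big(-c\,\frac{|\phi_t(\omega)-\phi_t(\omega')|^2}{\sigma^2}\Big)\le\Big(1+\frac{c'\Delta^2}{p\sigma^2}\Big)^{-p/2}\le C\Big(1+\frac\Delta\sigma\Big)^{-p_0}.
\end{equation}

For $r\ge\sigma$, the set $\{\omega:\Delta_t(\omega,\omega')\le r\}$ lies in two balls of radius $r$ in $\mc Z^2$. It is therefore covered by $C(r/\sigma)^{2k}$ sets of diameter at most $\sigma$. The integral of $1/\gamma_\sigma$ against $\gamma$ over each such set is at most one. By symmetry,
\[
\iint_{\Delta_t\le r}\Big(\frac1{\gamma_\sigma(\omega)}+\frac1{\gamma_\sigma(\omega')}\Big)\,\gamma(d\omega)\gamma(d\omega')\le C(r/\sigma)^{2k}.
\]
Combine this with Lemma~\ref{lem:replica} and Eq.~\eqref{eq:smallball}, and sum over the region $\Delta_t\le\sigma$ and the shells $2^{j-1}\sigma<\Delta_t\le2^j\sigma$. The result is
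\[
\bb E\big[\Delta_t^q\,\mathbf 1\{\ell(\omega)\ge\delta\}\big]\le C\sigma^q\sum_{j\ge0}2^{j(q+2k-p_0)}\le C\sigma^q .
\]
Theorem~\ref{thm:general} applies. The sequence of $p$ and $F_0$ was arbitrary, which gives the uniformity.

\emph{Part (ii).}
The bound just proved holds for $\bar\gamma$. Let $(\omega,\omega')$ be a replica pair for $\gamma$, and draw $\bar\omega$ from the $\bar\gamma$-posterior at the same observation. Given $G$, each of $(\omega,\bar\omega)$ and $(\omega',\bar\omega)$ has law at most $B$ times that of a replica pair for $\bar\gamma$. If $\ell(\omega)\ge\delta$ and $\ell(\bar\omega)<\delta/2$, then $\Delta_t(\omega,\bar\omega)\ge\delta/3$ by Eq.~\eqref{eq:basic}. Since $\Delta_t$ is bounded and satisfies the triangle inequality,
\[
\Delta_t(\omega,\omega')\mathbf 1\{\ell(\omega)\ge\delta\}\le C\Delta_t(\omega,\bar\omega)\mathbf 1\{\ell(\omega)\ge\delta\}+\Delta_t(\bar\omega,\omega')\mathbf 1\{\ell(\bar\omega)\ge\delta/2\}.
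\]
Replica pairs are exchangeable, so each term on the right has $q$-th moment at most $CB\sigma^q$.

\emph{Part (iii).}
If $\Psi=T\circ F$ with $T$ affine, then $\Psi_t=T\circ\phi_t$. Lemma~\ref{lem:cubic} gives $|\phi_t(\omega)-\phi_t(\omega')|\ge c\Delta$. Hence the exponential in Eq.~\eqref{eq:smallball} is at most $C(1+\Delta/\sigma)^{-p_0}$ without any averaging. The rest of the proof of (i) is unchanged.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
Write $p-1=k_0+k_1$ with integers $0\le k_0,k_1\le k$. Draw $x=(x_0,x_1)$ uniformly from $[0,1]^{k_0}\times[0,1]^{k_1}$, and an independent uniform sign $\pm$, which we call the stream. Let $\gamma$ be the law of
\[
z_0=(x_0,0,\mp1),\qquad z_1=(0,x_1,\pm2)\qquad\text{in }\bb R^{k_0}\times\bb R^{k_1}\times\bb R=\bb R^p .
\]
Let $\mc Z$ be the union of these four cubes, and let $F_0$ be the identity. The marginals are mutually singular, so $\mathsf N\gamma=\gamma$, and this coupling reverses the sign of the last coordinate.

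Take any sequence along which $\varepsilon,\sigma\to0$, with arbitrary values of $G$. We show that the flow preserves the sign of the last coordinate with probability tending to one. The last coordinates of $(\Yin,\Yout)$ then concentrate at $\pm(1,2)$, whereas $\gamma$ puts them at $\pm(-1,2)$. So $\liminf\err_\sigma\ge2$ along every such sequence, which implies the theorem.

\emph{Step 1: two crossing hypersurfaces.}
Write $u=(u',u_p)$ for points of $\bb R^p$. Let $h(t)=(3t-1)/\alpha_t$, and choose $J=[t_1,t_2]\subset(0,1)$ with $t_1<1/3<t_2$ and $\dot h>0$ on $J$. For $\varepsilon=0$, stream $\pm$ has
\[
m_t=\big((1-t)x_0/\alpha_t,\ tx_1/\alpha_t,\ \pm h(t)\big).
\]
Extend the perturbation to all $x\in\bb R^{p-1}$ with a smooth cutoff outside the unit cube. For small $\varepsilon$ and $t\in J$, the map $x\mapsto m_t'$ is a diffeomorphism. Hence stream $\pm$ lies on a graph $u_p=H_\pm(t,u')$, with $H_\pm\mp h\to0$ in $C^2(J\times\bb R^{p-1})$. The densities $q_{\pm,t}$ of $m_t'$ are uniformly bounded and have uniformly bounded supports. As $\varepsilon\to0$ and $t\to1/3$, both converge to the uniform density $q_0$ on the same box, locally uniformly off its boundary. (For $p=1$ there is no variable $u'$, and these densities equal one.)

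\emph{Step 2: an almost conserved quantity.}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
\[
\zeta_\pm(t,u)=\frac{u_p-H_\pm(t,u')}\sigma,\qquad I=\Phi(\zeta_+)+\Phi(\zeta_-).
\]
Along a path $m_t(\omega)+\sigma\xi$ of the interpolant in stream $\pm$,
\[
\zeta_\pm=\xi_p-\int_0^1\big\langle\nabla_{u'}H_\pm(t,m_t'+r\sigma\xi'),\xi'\big\rangle\,dr .
\]
So, uniformly on $J$, such a path has $\zeta_\pm=\xi_p+o(1)|\xi|$, $\dot\zeta_\pm=o(1)|\xi|$ and $\sigma\dot\zeta_\mp=\pm2\dot h+o(1)$. Let $\rho_\pm(t,u)$ be the density of $m_t+\sigma\xi$ in stream $\pm$. By Eq.~\eqref{eq:flow}, the derivative of $I$ along the flow is the conditional mean of its derivative along the interpolant. Therefore
\begin{align*}
\bb E|I(t_2,U_{t_2})-I(t_1,U_{t_1})|\le o(1)&+\frac C\sigma\int_J\!\int\big|\rho_+\varphi(\zeta_-)-\rho_-\varphi(\zeta_+)\big|\,du\,dt\\
&+\frac{o(1)}\sigma\int_J\!\int\big(\rho_+\varphi(\zeta_-)+\rho_-\varphi(\zeta_+)\big)\,du\,dt .
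\end{align*}
Conditioning on $\xi'$ gives
\[
\sigma\rho_\pm(t,u)=\bb E\big[\varphi\big(\zeta_\pm(t,u)+o(1)|\xi'|\big)\,q_{\pm,t}(u'-\sigma\xi')\big]\le Ce^{-c(\zeta_\pm^2+|u'|^2)} .
\]
For fixed $u'$, change variables from $(t,u_p)$ to $(\zeta_+,\zeta_-)$. This map is injective because $H_+-H_-$ increases in $t$, and $dt\,du_p\le C\sigma^2\,d\zeta_+d\zeta_-$. For fixed $(\zeta_+,\zeta_-)$ and almost every $u'$, we have $t\to1/3$ and $\sigma\rho_\pm\to\varphi(\zeta_\pm)q_0(u')$. The two terms in the first integrand then cancel in the limit. By dominated convergence, the whole right side tends to zero.

\emph{Step 3: the sign is preserved.}
At times $t_1$ and $t_2$, the two streams are a fixed distance apart, on opposite sides of $\{u_p=0\}$. On the lower stream $I=\Phi(\xi_p)+\oP$, and on the upper stream $I=1+\Phi(\xi_p)+\oP$. At both times, $I(t,U_t)$ is thus asymptotically uniform on $(0,2)$, and $I-1$ has the sign of the last coordinate with probability tending to one. By Step 2, this sign is the same at $t_1$ and $t_2$ with probability tending to one.

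For $t\notin J$, the last coordinate of $\phi_t(\omega)$ has modulus at least some $2c>0$. Let $\psi$ be a smooth function equal to the sign function outside $(-c,c)$. The expected variation of $\psi(\hat Y_{t,p})$ on $[0,1]\setminus J$ is at most $\int_{[0,1]\setminus J}\bb E[|\psi'(Y_{t,p})|\,|\dot Y_t|]\,dt$, which tends to zero. So the sign is also preserved outside $J$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:learned}}]
By Girsanov's theorem, the Kullback--Leibler divergence from the path law with drift $b$ to the path law with drift $\tilde b$, both taken jointly with $\Yin$, has mean at most
\[
\int_0^1\frac{\bb E|\tilde b_t(Y_t)-b_t(Y_t)|^2}{4\lambda\sigma^2\alpha_t^2}\,dt\to0 .
\]
Here we used that the SDE with drift $b$ has marginals $\rho_t$, which holds because $b$ is Lipschitz and $\rho_t$ solves its Fokker--Planck equation. Inputs and outputs are bounded, so by Pinsker's inequality we may assume that $\tilde b=b$.

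Eq.~\eqref{eq:marg} then still holds, and the second identity in Eq.~\eqref{eq:flow} becomes
\[
dU_t=\Pi_t[\dot m_t]\,dt+\sigma\,dK_t,\qquad dK_t:=-\lambda\Pi_t[\xi_t]\,dt+\sqrt{2\lambda}\,d\mathsf B_t .
\]
Assumption~\ref{ass:rec} concerns only the interpolant, so it is unaffected. The proof of Theorem~\ref{thm:general} uses the dynamics in three places. Since $p$ is fixed, $|\xi|$ has bounded exponential moments, and the new term is handled as follows.

In Lemma~\ref{lem:noswitch}, It\^o's formula adds the following terms to $d\Pi_t[\psi]$:
\[
-\big\langle\Pi_t\big[(\psi-\Pi_t[\psi])\xi_t\big],\,dK_t\big\rangle+\lambda\,\Pi_t\big[(\psi-\Pi_t[\psi])\,|\xi_t-\Pi_t[\xi_t]|^2\big]\,dt .
\]
The function $\psi$ is bounded, and $\bb E|\psi(\omega_t)-\Pi_t[\psi]|\to0$ for each $t\in[\delta,1-\delta]\setminus\{1/2\}$. By H\"older's inequality and bounded convergence, the coefficients of $dt$ and $d\mathsf B_t$ tend to zero in $L^2(dt\otimes\bb P)$. These terms thus contribute $o(1)$ in mean, uniformly in the endpoints $t,t'$.

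In Lemma~\ref{lem:collision}, $e_s$ gains the term $K_{t(s)}-K_{1/2}$. It does not depend on $\omega$, and it is $\oP$ uniformly in $|s|\le R$. Since $e^{r|\xi|}$ is tame, $\sup_se^{\pm\Lambda_s}$ remains tame and $\Lambda_s$ changes by a negligible function. The rest of that proof is pathwise and unchanged.

In Step 2 of Theorem~\ref{thm:general}, the increments of $\hat Y$ over the two halves of $[0,1]$ gain a term of expected norm $O(\sigma)$. This does not affect Eq.~\eqref{eq:ends}.
\end{proof}

\subsubsection{Proofs for Corollaries in Section~\ref{sec:causal}}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:indep}}]
For $\gamma=\mu\otimes\nu$,
\[
(\gamma-\gamma^\top)_+(dz,dz')=\big(g(z')-g(z)\big)_+\,\mu(dz)\mu(dz')=\big(1-g(z)/g(z')\big)_+\,\gamma(dz,dz').
\]
This is the stated rule. The total mass of this measure is the Gini coefficient, and it also equals $\TV(\mu\otimes\nu,\nu\otimes\mu)$. Projecting onto one coordinate shows that it is at least $\tau$. Both product measures dominate $(\mu\wedge\nu)^{\otimes2}$, so it is at most $1-(1-\tau)^2$. Finally, the density of the replaced pairs with respect to $\mu\otimes\mu$ depends only on $(g(z),g(z'))$. If $f(Z)$ is independent of $g(Z)$, reweighting by this density leaves the law of $(f(z),f(z'))$ unchanged.
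\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:minibatch}}]
Each of the $B^2$ entries of a plan with uniform marginals is at most $1/B$, and each corresponding pair has law $\mu\otimes\nu$. Hence $\gamma\le B\,\mu\otimes\nu$. Off the diagonal $\mathsf N\gamma\le\gamma$, which proves the first bound. If $f_\#\mu$ has no atoms, then $(\mu\otimes\nu)\{f(z_0)=f(z_1)\}=0$ by Fubini's theorem. The last claim follows because every coupling of $\mu$ and $\nu$ puts mass at least $\tau$ off the diagonal.
\end{proof}

\end{document}
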